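# Sharp Voltage Deviation Bounds for Radial Distribution Networks with Non-Uniform Lines under Coordinated Dynamic Power Injection Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linearized radial distribution network with integral voltage control, Sasahara, Yamada, Imura, and Sandberg obtained a closed formula for the worst voltage deviation caused by a bounded power injection. Their theorem assumes a common resistance-to-reactance ratio, a single attacked node, and observation at that same node. This study removes all three restrictions. For arbitrary positive controller gains, the worst-case gain between two nodes equals twice the magnitude of their mutual impedance plus a nonnegative excess. We show that the largest possible normalized excess is, up to absolute constant factors, $\min\{\ell,\ell^{1/4}\}+\varepsilon\ell+\varepsilon^2$. Here $\varepsilon$ is the relative spread of the line ratios, and $\ell$ is a distance bounded by both the hop count and the logarithm of a reactance ratio. The earlier theorem is the case $\ell=\varepsilon=0$. As an application, we obtain mixed-integer linear planning constraints against coordinated attacks, with bounds on their conservatism.

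**Index Terms.** Coordinated attack, distribution network planning, peak-to-peak gain, power injection attack.

## I. Introduction

An adversary who controls smart inverters can vary their output over time and exploit the transients of voltage regulation. Planning against this threat requires the worst deviation over all attack waveforms to be expressed in terms of the network.

Sasahara et al. [1, Theorem 1] found such an expression for the linearized radial model with an integral controller at every consumer. Suppose that every line has resistance-to-reactance ratio $m$ and that only node $i$ is attacked, with apparent power at most $C$. Then the worst deviation of the squared voltage at $i$ is
$$2C\sqrt{1+m^2}\,X_{ii},\tag{1}$$
where $X$ is the reactance matrix. Real feeders mix conductor types, and one software flaw can expose many inverters. Non-uniform lines and multiple targets are both left open in [1].

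We treat the same model with arbitrary line ratios, attacked nodes, and monitored node. If node $j$ has attack budget $C_j$, the worst deviation at node $i$ has the form $\sum_jC_j\Gamma_{ij}$. Let the line ratios lie in $[m-\delta,m+\delta]$ with $0\le\delta\le m$, and put $\mu=\sqrt{1+m^2}$ and $\varepsilon=\delta/\mu$. For nodes on a common feeder, we prove
$$0\le \Gamma_{ij}-2|Z_{ij}|\le c\,\mu X_{ij}\Big(\min\{\ell_{ij},\ell_{ij}^{1/4}\}+\varepsilon\ell_{ij}+\varepsilon^2\Big).\tag{2}$$
Here $Z$ is the impedance matrix, $c$ is an absolute constant, and $\ell_{ij}\le\ln(X_{ii}X_{jj}/X_{ij}^2)$ is a distance between the nodes. For $i=j$ and $\delta=0$, the right-hand side vanishes and (1) is recovered.

There are two obstacles. First, the proof of (1) relies on a monotone step response, whereas the response at a distant node can oscillate. Second, the controller gains are arbitrary, so the dynamics can involve many separate time scales. We handle the first by showing that phase lag along a feeder forces attenuation. We handle the second with a dyadic estimate whose terms are summable over all time scales.

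The contributions are the following.

1. We prove (2) for all radial networks and all positive gains (Theorem 1).
2. We show that, for every distance bound and ratio interval, some line network attains (2) up to an absolute factor (Theorem 2).
3. We derive mixed-integer linear program (MILP) constraints against coordinated attacks (Corollary 1). When a total budget is divided among nodes in fixed shares and the ratios lie in $[1,2]$, their conservatism in tolerable attack power is below $2.7\%$.

### Related Work

The closest result is (1), which extends the finite-horizon analysis of line grids in [2]. The model and the use of a symmetric modal expansion come from [1]. Compromise of several devices is studied in static models in [3], [4]. Voltage certificates for heterogeneous networks with droop control are developed in [5], and [6] certifies safety under sensor and actuator attacks through linear matrix inequalities. The latter two works give sufficient conditions for safety under different controllers. We are not aware of an earlier two-sided extension of (1).

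Several of our tools are classical. These are the expression of a peak-to-peak gain as an impulse-response norm [7], the exponential representation of Stieltjes functions [8], and the estimation of Fourier multipliers by dyadic decomposition, the Carlson–Beurling inequality, and van der Corput's lemma [9], [10]. The exponent $1/4$ is known for powers of the identity minus the Volterra operator on $L^1$ [11] and in the inverse generator problem [12]. The new point here is a bound for mutually loading filters on a tree, with arbitrary time constants, in which the number of stages is replaced by $\ell_{ij}$.

### Organization

Sec. II describes the model, and Sec. III proves the upper bound. Sec. IV applies it to planning. Sec. V constructs the extremal networks, and Sec. VI concludes.

## II. Modeling and Problem Description

We write $\iota=\sqrt{-1}$. The notation $A\lesssim B$ means $A\le cB$ for an absolute constant $c$.

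### A. Network structure and dynamics

Consider a tree with substation $0$ and consumer nodes $1,\dots,N$. The parent of node $k$ is $k^-$, and the line joining them is also called $k$. Let $\mathcal P_k$ be the set of lines from the substation to $k$. Let $\mathcal T_k$ consist of $k$ and its descendants.

The numbers $r_k\ge0$ and $x_k>0$ denote twice the resistance and reactance of line $k$. Put $z_k=r_k+\iota x_k$, $m_k=r_k/x_k$, and
$$Z_{ij}=R_{ij}+\iota X_{ij}=\sum_{k\in\mathcal P_i\cap\mathcal P_j}z_k .$$
For a vector $\phi$, set $\phi_0=0$ and $\nabla_k\phi=\phi_k-\phi_{k^-}$. Summation along paths inverts $\nabla$. Hence $X$ is positive definite and
$$\phi^*X^{-1}\phi=\sum_k|\nabla_k\phi|^2/x_k.\tag{3}$$

As in [1], the deviations from equilibrium obey
$$\dot q=-Ky,\qquad y=Xq+Ra^p+Xa^q,\qquad q(0)=0.\tag{4}$$
Here $y$ is the squared-voltage deviation, $q$ is the controlled reactive power, and $K=\operatorname{diag}(K_1,\dots,K_N)$ has positive entries.

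### B. Attack model and resiliency metric

The attacker chooses measurable signals $a_j=a^p_j+\iota a^q_j$ with $|a_j(t)|\le C_j$ for all $t$. A node that is not attacked has $C_j=0$. Let $W_i$ be the supremum of $|y_i(t)|$ over all such attacks and all $t\ge0$. Define
$$\gamma_{ij}(t)=(e^{-tXK}Z)_{ij},\qquad \Gamma_{ij}=|Z_{ij}|+\int_0^\infty|\dot\gamma_{ij}(t)|\,dt .$$

**Lemma 1.** We have $W_i=\sum_jC_j\Gamma_{ij}$ and $\Gamma_{ij}\ge2|Z_{ij}|$.

*Proof.* Solving (4) gives
$$y_i(t)=\sum_j\operatorname{Re}\Big[Z_{ij}\overline{a_j(t)}+\int_0^t\dot\gamma_{ij}(t-t')\overline{a_j(t')}\,dt'\Big].$$
All terms are maximized together by taking $|a_j|=C_j$, aligning $a_j(t')$ with $\dot\gamma_{ij}(t-t')$ for $t'<t$, and aligning $a_j(t)$ with $Z_{ij}$. Letting $t\to\infty$ proves the identity. The eigenvalues of $XK$ are positive, so the curve $\gamma_{ij}$ runs from $Z_{ij}$ to $0$. Its length is therefore at least $|Z_{ij}|$. $\square$

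### C. Worst-case gain characterization problem

If $\mathcal P_i\cap\mathcal P_j$ is empty, then $\Gamma_{ij}=Z_{ij}=0$ by block diagonality. Except in Sec. IV, we therefore assume without loss of generality that exactly one line leaves the substation.

Define the line weights and the distance
$$w_k=\frac{x_k}{X_{kk}},\qquad \ell_{ij}=\sum_{k\in\mathcal P_i\triangle\mathcal P_j}w_k .$$
The sum runs over the $d_{ij}$ lines between $i$ and $j$. On these lines, $w_k\le1$ and $w_k\le\ln(X_{kk}/X_{k^-k^-})$. Thus
$$\ell_{ij}\le\min\Big\{d_{ij},\ \ln\frac{X_{ii}X_{jj}}{X_{ij}^2}\Big\}.\tag{5}$$
For $0\le\delta\le m$, put
$$\mu=\sqrt{1+m^2},\qquad\varepsilon=\delta/\mu,\qquad E(\ell,\varepsilon)=\min\{\ell,\ell^{1/4}\}+\varepsilon\ell+\varepsilon^2 .$$
The problem is to determine how large the excess $\Gamma_{ij}-2|Z_{ij}|$ can be when $|m_k-m|\le\delta$.

*Remark.* Formula (1) is the matrix form of [1, Theorem 1]. The path-sum form printed beside it omits the factor two in the definition of $X$. We use the matrix form.

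## III. Characterization of Worst-Case Voltage Deviation

### A. Frequency-domain representation of network dynamics

We use the reciprocal Laplace variable $\lambda=1/s$. Define
$$M(\lambda)=X^{-1}+\lambda K,\qquad G(\lambda)=M(\lambda)^{-1}.$$
The matrix $G$ is symmetric, and $G(0)=X$. We have $Z_{lj}=\sum_{k\in\mathcal P_j}(z_k/x_k)\nabla_kX_{l\cdot}$ for every $l$. The transfer function with step response $\gamma_{ij}$ is therefore
$$H_{ij}=[(I+\lambda XK)^{-1}Z]_{ij}=\sum_{k\in\mathcal P_j}(m_k+\iota)\nabla_kG_{i\cdot}.\tag{6}$$
For a function $F(\lambda)$, let $\|F\|$ be the total variation of the measure whose Fourier transform is $\nu\mapsto F(1/(\iota\nu))$. In particular, $\Gamma_{ij}=\|H_{ij}\|$.

**Lemma 2.** Let $B=\sum_k\xi_k\nabla_kG_{u\cdot}$ with $\xi_k\in\mathbb C$, and put $S=\sum_k|\xi_k|^2x_k$. Then $B=\sum_pc_p/(1+\tau_p\lambda)$, where $\tau_p>0$ are the eigenvalues of $XK$, and
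$$\sum_p|c_p|\le\sqrt{X_{uu}S},\qquad |B(\iota\omega)|^2\le S\,|G_{uu}(\iota\omega)| .$$
The $c_p$ are real when the $\xi_k$ are real.

*Proof.* Choose real eigenvectors $\phi^p$ of $XK$ that are orthonormal for the form (3). Then
$$G=\sum_p\frac{\phi^p(\phi^p)^\top}{1+\tau_p\lambda},$$
so $c_p=\phi^p_u\sum_k\xi_k\nabla_k\phi^p$. The matrix $(\nabla_k\phi^p/\sqrt{x_k})$ is orthogonal, which gives $\sum_p|\sum_k\xi_k\nabla_k\phi^p|^2=S$. Moreover,
$$\sum_p(\phi_u^p)^2=X_{uu},\qquad \sum_p\frac{(\phi_u^p)^2}{1+\tau_p^2\omega^2}=\operatorname{Re}G_{uu}(\iota\omega).$$
Both bounds follow from the Cauchy–Schwarz inequality. $\square$

The step response of $1/(1+\tau\lambda)$ is $e^{-\tau t}$. Applying Lemma 2 to (6) gives
$$\Gamma_{ij}\le|Z_{ij}|+\sqrt{X_{ii}S_j},\qquad S_j:=\sum_{k\in\mathcal P_j}|z_k|^2/x_k.\tag{7}$$
Let $\sigma_i^2$ be the variance of $m_k$ on $\mathcal P_i$ under the weights $x_k/X_{ii}$. Then $X_{ii}S_i=|Z_{ii}|^2+X_{ii}^2\sigma_i^2$, and hence
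$$0\le\Gamma_{ii}-2|Z_{ii}|\le\frac{X_{ii}^2\sigma_i^2}{2|Z_{ii}|}.\tag{8}$$
At the attacked node itself, non-uniformity thus has only a second-order effect.

For distant nodes, the right-hand side of (7) divided by $X_{ij}$ grows at least exponentially in $\ell_{ij}$. To improve on it we use the tree structure.

Call $\sum_pc_p/(1+\tau_p\lambda)$ *elementary* if the sum is finite, $c_p,\tau_p>0$, and $\sum_pc_p=1$. A *cascade* is a finite, possibly empty, product of elementary functions.

**Lemma 3.** If the consumer node $u$ lies on the path between $i$ and $k$, then
$$G_{ik}=G_{iu}G_{uk}/G_{uu}.\tag{9}$$
The function $G_{uu}/X_{uu}$ is elementary, and so is $f_k:=G_{kk^-}/G_{k^-k^-}$ when $k^-\ne0$. For all consumer nodes $i,u$, the function $X_{uu}G_{iu}/(X_{iu}G_{uu})$ is a cascade.

*Proof.* Delete $u$ from the tree of consumer nodes, and let $\mathcal S$ be a remaining component. Let $l\in\mathcal S$ be adjacent to $u$, through a line with parameter $x$. For $i\notin\mathcal S$, the rows of $MG=I$ in $\mathcal S$ give
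$$G_{ki}=x^{-1}(M_{\mathcal S\mathcal S}^{-1})_{kl}\,G_{ui},\qquad k\in\mathcal S.$$
Comparison with the case $i=u$ proves (9).

We also obtain $G_{lu}/G_{uu}=x^{-1}(M_{\mathcal S\mathcal S}^{-1})_{ll}$. The modal expansion in Lemma 2 applies to every principal submatrix of $M$. It shows that each diagonal entry of the inverse is a positive multiple of an elementary function. By (9), $G_{iu}/G_{uu}$ is a product of such ratios for adjacent nodes. Evaluation at $\lambda=0$ gives the stated normalizations. $\square$

### B. Phase and peak-to-peak gain of cascades

For a cascade $g$ and $\omega>0$, write $g(\iota\omega)=\rho(\omega)e^{-\iota\theta(\omega)}$. Here $\rho$ is the modulus, and the *phase lag* $\theta$ is continuous with $\theta(0+)=0$. Phase lags add under multiplication. Define
$$\varphi(\theta)=\min\{\theta,\theta^{1/2}\},\qquad\kappa(\theta)=\min\{\theta,\theta^{-1/4}\}.$$

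**Lemma 4.** Every cascade has the following properties.

1. The modulus is nonincreasing and at most $1$, and $|\omega\frac{d}{d\omega}\log g(\iota\omega)|\le\theta(\omega)$. If $g$ is elementary, then $\theta\le\pi/2$.
2. We have $\sum_{n\in\mathbb Z}\rho(2^n)^{1/8}\kappa(\theta(2^n))\lesssim1$.
3. If $\rho\theta^2\le L$ for all $\omega$, with $L\ge1$, then $\sum_{n\in\mathbb Z}\rho(2^n)\varphi(\theta(2^n))\lesssim L^{1/4}$.

*Proof.* The zeros of an elementary function interlace its poles. It is therefore a product of factors $(1+\tau'\lambda)/(1+\tau\lambda)$ whose intervals $(\tau',\tau)\subset(0,\infty)$ are disjoint. Consequently,
$$-\log g(\lambda)=\int_0^\infty\frac{\lambda\,\eta(\tau)}{1+\tau\lambda}\,d\tau$$
for a bounded, compactly supported $\eta\ge0$. In the elementary case, $\eta\le1$. With $\alpha=-\ln\rho$, this gives
$$\alpha=\int\frac{\tau^2\omega^2}{1+\tau^2\omega^2}\frac{\eta\,d\tau}{\tau},\qquad\theta=\int\frac{\tau\omega}{1+\tau^2\omega^2}\frac{\eta\,d\tau}{\tau}.$$
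Property 1 follows from these formulas and differentiation under the integral.

Let the subscript $n$ denote evaluation at $2^n$. For $t>0$,
$$\sum_{p\ge0}\frac{t2^{-p}}{1+t^24^{-p}}\le\min\{2t,4\}\le4\,\frac{t+t^2}{1+t^2}.$$
Thus $\sum_{n'\le n}\theta_{n'}\le4(\alpha_n+\theta_n)$. Applying this at the largest index of any finite subset shows that
$$\sum_{n:\ \theta_n\le T,\ \alpha_n\le t}\theta_n\le4(T+t).$$
Integration against $\frac18e^{-t/8}dt$ yields
$$\sum_{n:\ \theta_n\le T}\rho_n^{1/8}\theta_n\le36T\qquad(T\ge1).\tag{10}$$

Now split the indices into $\{\theta_n\le1\}$ and the sets $\{2^{p-1}<\theta_n\le2^p\}$ for $p\ge1$. By (10), the sum in Property 2 is $\lesssim1+\sum_p2^{-p/4}$. For Property 3, we have $\rho_n^{7/8}\le\min\{1,L4^{1-p}\}^{7/8}$ on the $p$th set. The sum is therefore
$$\lesssim1+\sum_{p\ge1}2^{p/2}\min\{1,L4^{1-p}\}^{7/8}\lesssim L^{1/4}.\qquad\square$$

Put $I_n=[2^n,2^{n+2}]$ and $[F]_n=\big(\int_{I_n}|F(\iota\omega)|^2d\omega/\omega\big)^{1/2}$. We use the Carlson–Beurling inequality [9]: if $\Psi,\Psi'\in L^2(\mathbb R)$, then $\Psi$ is the Fourier transform of a function with $L^1$ norm $\lesssim(\|\Psi\|_2\|\Psi'\|_2)^{1/2}$.

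**Lemma 5.** Let $U$ be a cascade with phase lag $\theta$. Let $B=\sum_pc_p/(1+\tau_p\lambda)$ be a finite sum with real $c_p$ and $\tau_p\ge0$, and put $\beta=\sum_p|c_p|$. Then $F=UB$ satisfies
$$\|F\|\lesssim\beta+\sum_{n\in\mathbb Z}\varphi(\theta(2^n))\,[F]_n .$$

*Proof.* *Step 1: dyadic decomposition.* For any real numbers $e_n$, put $o_n=[F-e_n]_n$ and $d_n=[\lambda F']_n$. We claim that
$$\|F\|\lesssim\sup_n|e_n|+\sum_n\big(o_n+\sqrt{o_nd_n}\big).\tag{11}$$

Fix a smooth even function $\psi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Set $\psi_n(\omega)=\psi(2^{-n}\omega)$ and $\chi_n=\psi_{n+1}-\psi_n$. In the variable $\nu=-1/\omega$, the functions $1-\psi_n$ are dilates of one smooth compactly supported function. Hence $\|\psi_n\|\lesssim1$.

The function $\Psi=\chi_n(F-e_n)$ is supported on $|\omega|\in I_n$ and is conjugate symmetric. In the variable $\nu$, it satisfies $\|\Psi\|_2\lesssim2^{-n/2}o_n$ and $\|\Psi'\|_2\lesssim2^{n/2}(o_n+d_n)$. Therefore
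$$\|\chi_n(F-e_n)\|\lesssim o_n+\sqrt{o_nd_n}.$$
Summation by parts gives
$$\Big\|\sum_{|n|\le T}e_n\chi_n\Big\|\lesssim\sup_n|e_n|+\sum_n|e_{n+1}-e_n|.$$
The overlap of $I_n$ and $I_{n+1}$ gives $|e_{n+1}-e_n|\lesssim o_n+o_{n+1}$. Thus $\sum_{|n|\le T}\chi_nF$ obeys the bound (11). These functions converge boundedly to $F$ for $\omega\neq0$. Testing against Schwartz functions transfers the bound to $F$.

*Step 2: choice of the constants.* Write $\theta_n=\theta(2^n)$ and
$$B_n=\sum_{p:\ \tau_p2^n\le1}c_p,\qquad\beta_n=\sum_{p:\ \tau_p>0}|c_p|\min\{\tau_p2^n,(\tau_p2^n)^{-1}\}.$$
Then $\sum_n\beta_n\le4\beta$. On $I_n$, both $|B-B_n|$ and $|\lambda B'|$ are at most $4\beta_n$. Lemma 4 gives $|\omega\theta'|\le\theta$, so $\theta(\omega)\le2^{-n}\omega\theta_n$ on $I_n$. It follows that
$$d_n\lesssim\theta_n[F]_n+\beta_n .$$

If $\theta_n>1$, take $e_n=0$. Then $o_n=[F]_n$.

If $\theta_n\le1$, take $e_n=\rho_nB_n$, where $\rho_n=|U(\iota2^n)|$. Lemma 4 gives $|\log(\rho_n/U)|\le4\theta_n$ on $I_n$, so $|U-\rho_n|\lesssim\theta_n|U|$ there. The identity $F-e_n=(U-\rho_n)B+\rho_n(B-B_n)$ then gives $o_n\lesssim\theta_n[F]_n+\beta_n$.

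In both cases, $|e_n|\le\beta$ and $o_n+\sqrt{o_nd_n}\lesssim\varphi(\theta_n)[F]_n+\beta_n$. Substitution into (11) completes the proof. $\square$

### C. Tradeoff between phase lag and attenuation

The next lemma is where the weights $w_k$ arise.

**Lemma 6.** Fix a consumer node $b$, a node $j\in\mathcal T_b$, and $\omega>0$. Put $V_k=G_{bk}(\iota\omega)/X_{bb}$, and let $\Delta_k$ be the phase lag of $f_k$. For every node $u$ on the path from $b$ to $j$,
$$\sum_{k\in\mathcal P_j\setminus\mathcal P_b}\frac{|V_k|\Delta_k^2}{w_k}\le3,\qquad\sum_{k\in\mathcal P_j\setminus\mathcal P_u}\frac{|\nabla_kV|^2}{w_k}\le|V_u|.$$

*Proof.* Put $\rho_k=|V_k|>0$ and
$$\Pi_k=\sum_{l\in\mathcal T_k\setminus\{k\}}|\nabla_lV|^2/x_l,\qquad A_k=\rho_k^2+X_{kk}\Pi_k .$$
The vector $MV$ equals $1/X_{bb}$ at $b$ and vanishes elsewhere. Taking the real part of $V^*MV$ gives $\sum_l|\nabla_lV|^2/x_l\le\rho_b/X_{bb}$. By Cauchy–Schwarz, the lines of $\mathcal P_b$ contribute at least $\rho_b^2/X_{bb}$ to this sum. Hence $A_b/\rho_b\le1$.

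Let $k\in\mathcal P_j\setminus\mathcal P_b$ and $l=k^-$. By (9), $V_k=f_kV_l$. The real part of $\sum_{p\in\mathcal T_k}\overline{V_p}(MV)_p=0$ gives
$$x_k\Pi_k=\rho_l\rho_k\cos\Delta_k-\rho_k^2 .$$
By the definition of $\Pi_l$,
$$x_k\Pi_l\ge x_k\Pi_k+|\nabla_kV|^2=\rho_l^2-\rho_l\rho_k\cos\Delta_k .$$
Substituting these relations and $X_{kk}=X_{ll}+x_k$, we obtain
$$\frac{A_l}{\rho_l}-\frac{A_k}{\rho_k}\ge\frac{X_{kk}\rho_l+X_{ll}\rho_k}{x_k}(1-\cos\Delta_k)\ge\frac{\rho_k\Delta_k^2}{3w_k}.\tag{12}$$
The last step uses $\rho_l\ge\rho_k$ and $0\le\Delta_k\le\pi/2$. Since $\rho_l^2-\rho_k^2=|\nabla_kV|^2+2x_k\Pi_k$, the same relations give
$$A_l-A_k\ge\frac{|\nabla_kV|^2}{w_k}+x_k\Pi_k.\tag{13}$$
Summing (12) along the path proves the first claim and shows that $A_u\le\rho_u$. Summing (13) from $u$ to $j$ then proves the second. $\square$

For the rest of this section, fix $i,j$ and write $\ell=\ell_{ij}$. Let $b$ be their last common ancestor, so that $X_{ij}=X_{bb}$.

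List the lines of $\mathcal P_i\setminus\mathcal P_b$ in downstream order, followed by those of $\mathcal P_j\setminus\mathcal P_b$ in downstream order. Call the list $k_1,\dots,k_d$, and define the cascades
$$g_0=G_{bb}/X_{bb},\qquad g_p=g_{p-1}f_{k_p}.$$
By (9), $g_p=G_{bk_p}/X_{bb}$ on the first part of the list and $g_p=G_{ik_p}/X_{bb}$ on the second. In particular, $g_d=G_{ij}/X_{ij}$.

From now on, $\rho_p$ and $\theta_p$ denote the modulus and phase lag of $g_p$. At each frequency, $\rho_p$ is nonincreasing in $p$ and $\theta_p$ is nondecreasing. Put $\theta_{-1}=0$, $\hat w_0=1$, and $\hat w_p=w_{k_p}$. Then $\sum_p\hat w_p=1+\ell$.

Apply Lemma 6 to both parts of the list. On the second part, $g_p$ carries the additional factor $G_{ib}/G_{bb}$, whose modulus is at most one. Thus, at every frequency,
$$\sum_{p=0}^d\frac{\rho_p(\theta_p-\theta_{p-1})^2}{\hat w_p}\le\frac{\pi^2}4+3+3<9.\tag{14}$$

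**Lemma 7.** We have $\|G_{ij}\|\lesssim X_{ij}(1+\ell)^{1/4}$.

*Proof.* By (14) and Cauchy–Schwarz, $\rho_d\theta_d^2\le9(1+\ell)$. Apply Lemma 5 with $U=g_d$ and $B=1$. Since $[g_d]_n\lesssim\rho_d(2^n)$, Property 3 of Lemma 4 gives the claim. $\square$

### D. Bound for non-uniform lines

**Lemma 8.** If $\xi_k\in[-1,1]$ for all $k\in\mathcal P_j$, then
$$\Big\|\sum_{k\in\mathcal P_j}\xi_k\nabla_kG_{i\cdot}\Big\|\lesssim X_{ij}(1+\ell).$$

*Proof.* *Step 1: blocks.* Divide $\mathcal P_j\setminus\mathcal P_b$ into consecutive blocks. Each block starts with the first unused line and is extended as long as its total weight stays at most $1/2$. A block thus either has weight at most $1/2$ or consists of a single heavier line. Two consecutive blocks have total weight above $1/2$.

Add $\mathcal P_b$ as one further block. There are then at most $4\ell+2$ blocks. The *base* $u$ of a block is the node immediately above it, except that the base of $\mathcal P_b$ is $b$. For a block $J$ with base $u$, put
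$$F_J=X_{bb}^{-1}\sum_{k\in J}\xi_k\nabla_kG_{i\cdot},$$
and let $p(J)$ be the index for which $g_{p(J)}=G_{iu}/X_{bb}$.

If $J=\mathcal P_b$ or $J$ has weight at most $1/2$, then $\sum_{k\in J}x_k\le X_{uu}$. By (9), $F_J=U_JB_J$ with
$$U_J=\frac{X_{uu}G_{iu}}{X_{bb}G_{uu}},\qquad B_J=X_{uu}^{-1}\sum_{k\in J}\xi_k\nabla_kG_{u\cdot}.$$
For each remaining block $J=\{k\}$, take instead $U_J=g_{p(J)}$ and $B_J=\xi_k(f_k-1)$.

By Lemmas 2 and 3, each $B_J$ has the form required in Lemma 5 with $\beta\le2$. Both $U_J$ and $g_{p(J)}/U_J$ are cascades, so the phase lag of $U_J$ is at most $\theta_{p(J)}$. Therefore
$$\sum_J\|F_J\|\lesssim1+\ell+\sum_n\sum_J\varphi\big(\theta_{p(J)}(2^n)\big)[F_J]_n.\tag{15}$$

*Step 2: a tail bound.* At every frequency and for every $p$,
$$\sum_{J:\ p(J)\ge p}|F_J|^2\le2\rho_p.\tag{16}$$
Indeed, a block $J\ne\mathcal P_b$ has weight at most one. With $V$ as in Lemma 6, Cauchy–Schwarz gives
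$$|F_J|^2\le\Big|\frac{G_{ib}}{G_{bb}}\Big|^2\sum_{k\in J}\frac{|\nabla_kV|^2}{w_k}.$$
Apply Lemma 6 at the base $u$ of the first such block in (16). These blocks then contribute at most $|G_{iu}|/X_{bb}\le\rho_p$. For $J=\mathcal P_b$, Lemma 2 gives $|F_J|^2\le|U_J|^2|g_0|\le\rho_{p(J)}$. This proves (16).

*Step 3: one frequency band.* Fix $n$, evaluate all $\rho_p$ and $\theta_p$ at $2^n$, and put $h_J=[F_J]_n/2$. The moduli decrease with frequency, so integrating (16) gives
$$\sum_{J:\ p(J)\ge p}h_J^2\le\rho_p.\tag{17}$$
Let $\Phi(\theta)=\theta^2\kappa(\theta)=\min\{\theta^3,\theta^{7/4}\}$. If $h\ge0$ and $h^2\le\rho\le1$, then
$$\varphi(\theta)h\le\rho^{1/8}\kappa(\theta)+\rho^{1/8}\Phi(\theta)h^2.\tag{18}$$
For $\theta\le1$, the first term suffices. For $\theta>1$, write $\theta^{1/2}h=\theta^{-1/4}h^{1/4}(\theta h)^{3/4}$ and use $t^{3/4}\le1+t^2$.

Expand $\Phi(\theta_{p(J)})$ as a sum of increments and exchange the order of summation. By (17),
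$$\sum_J\rho_{p(J)}^{1/8}\Phi(\theta_{p(J)})h_J^2\le Q:=\sum_{p=0}^d\rho_p^{9/8}\big(\Phi(\theta_p)-\Phi(\theta_{p-1})\big).$$
Monotonicity of $\rho_p$ gives $\rho_p^{9/8}\Phi(\theta_p)\le Q$ for every $p$. Since $\Phi(\theta)/\theta^3$ is nonincreasing,
$$\Phi(\theta_p)-\Phi(\theta_{p-1})\le3(\theta_p-\theta_{p-1})\sqrt{\Phi(\theta_p)\kappa(\theta_p)} .$$
Combining these two facts, and then using Cauchy–Schwarz with (14), we obtain
$$Q\le3\sqrt Q\sum_p\rho_p^{1/2}(\theta_p-\theta_{p-1})\sqrt{\rho_p^{1/8}\kappa(\theta_p)}\le9\sqrt Q\Big(\sum_p\hat w_p\rho_p^{1/8}\kappa(\theta_p)\Big)^{1/2}.$$
With (18), this yields
$$\sum_J\varphi(\theta_{p(J)})h_J\le\sum_J\rho_{p(J)}^{1/8}\kappa(\theta_{p(J)})+81\sum_p\hat w_p\rho_p^{1/8}\kappa(\theta_p).$$

*Step 4: summation.* Sum the last inequality over $n$ and apply Property 2 of Lemma 4 to each $g_p$. The result is $\lesssim(4\ell+2)+\sum_p\hat w_p\lesssim1+\ell$. Substitution into (15) proves the lemma. $\square$

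We can now prove the main result.

**Theorem 1.** There is an absolute constant $c_+$ with the following property. Consider (4) on any radial network with any positive gains. Let $\mathcal P_i\cap\mathcal P_j\neq\emptyset$, and suppose that $|m_k-m|\le\delta\le m$ for all $k\in\mathcal P_j$. Then
$$2|Z_{ij}|\le\Gamma_{ij}\le2|Z_{ij}|+c_+\,\mu X_{ij}\,E(\ell_{ij},\varepsilon).$$

*Proof.* The lower bound is in Lemma 1. By (6),
$$H_{ij}=(m+\iota)G_{ij}+\sum_{k\in\mathcal P_j}(m_k-m)\nabla_kG_{i\cdot}.$$
Lemmas 7 and 8 give
$$\Gamma_{ij}\lesssim\mu X_{ij}\big((1+\ell)^{1/4}+\varepsilon(1+\ell)\big)\le\mu X_{ij}\big(2+E(\ell,\varepsilon)\big).$$
If $\max\{\ell,\varepsilon\}>1/2$, then $E\ge1/4$ and the claim follows.

Suppose that $\ell,\varepsilon\le1/2$. We have $X_{bb}/X_{ii}=\prod_{k\in\mathcal P_i\setminus\mathcal P_b}(1-w_k)\ge1-\ell$, and likewise for $j$. Hence $X_{ii},X_{jj}\le(1+2\ell)X_{bb}$.

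On $\mathcal P_j$ we have $|z_k|\le2\mu x_k$. Thus $S_b\le4\mu^2X_{bb}$ and $S_j\le S_b+8\mu^2\ell X_{bb}$. Since $\sigma_b\le\delta$, it follows that
$$X_{ii}S_j\le|Z_{bb}|^2+\mu^2X_{bb}^2(\varepsilon^2+24\ell).$$
Finally, $|Z_{bb}|\ge(\mu-\delta)X_{bb}\ge\mu X_{bb}/2$. By (7),
$$\Gamma_{ij}-2|Z_{ij}|\le\mu X_{ij}(\varepsilon^2+24\ell)\le24\,\mu X_{ij}E(\ell,\varepsilon).\qquad\square$$

By Lemma 1, summing these bounds with weights $C_j$ covers every coordinated attack. Suppose, for instance, that the line reactances differ by at most a factor polynomial in $N$. By (5), $\Gamma_{ij}/(\mu X_{ij})$ is then $O((\log N)^{1/4})$ for uniform lines and $O(\log N)$ in general, whatever the gains.

## IV. Reformulation of Planning to MILP

Consider a planning MILP, such as that of [1], whose feasible points are radial plans. Its binary variable $n_{kl}$ equals one if the candidate line $(kl)$ is built with $k$ upstream of $l$. Let $z_{kl}$ be twice the impedance of that line. The security requirement is $W\le\bar y$, where $W$ is the worst deviation over all nodes. We consider two threats.

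- **Shared budget.** The attacker chooses any constants $C_j\ge0$ with $\sum_jC_j\le C$.
- **Individual budgets.** The $C_j$ are given, and all nodes can be attacked together.

Let all candidate ratios lie in $[m_-,m_+]=[m-\delta,m+\delta]$. Let $x_{\min}$ and $x_{\max}$ be the extreme candidate reactances. Put
$$\Theta=\arctan m_+-\arctan m_-,\qquad\chi=\Big(\frac{1+m_+^2}{1+m_-^2}\Big)^{1/4},\qquad\bar\ell=2\ln\frac{Nx_{\max}}{x_{\min}} .$$

For a shared budget, set $F_{kl}=Cn_{kl}$ and $\Lambda=\max\{1+(\chi+\chi^{-1})/2,\ \chi\}$.

For individual budgets, set $\Lambda=2+c_+\chi^2E(\bar\ell,\varepsilon)$. In this case, introduce continuous flows with $0\le F_{kl}\le n_{kl}\sum_jC_j$ and net inflow $C_l$ at every consumer $l$.

In either case, introduce continuous node variables $\pi_k$ and impose, for all candidate lines and nodes,
$$\pi_l\ge\pi_k+|z_{kl}|F_{kl}-\bar y(1-n_{kl}),\qquad0\le\pi_k\le\bar y/\Lambda.\tag{19}$$

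**Corollary 1.** For either threat and any positive gains, every plan satisfying (19) is secure. Conversely, (19) is feasible for every plan that remains secure when the budgets are multiplied by $\Lambda/(2\cos(\Theta/2))$.

*Proof.* For a fixed plan, put $D_{ij}=\sum_{k\in\mathcal P_i\cap\mathcal P_j}|z_k|$. The arguments of the $z_k$ lie in an interval of length $\Theta$, so
$$\cos(\Theta/2)D_{ij}\le|Z_{ij}|\le D_{ij}.$$
Put $D=\max_iD_{ii}$. Let $\pi^*=CD$ for a shared budget, and $\pi^*=\max_i\sum_jC_jD_{ij}$ for individual budgets. Summation along paths shows that (19) is feasible exactly when $\Lambda\pi^*\le\bar y$. It therefore suffices to prove
$$2\cos(\Theta/2)\,\pi^*\le W\le\Lambda\pi^*.$$
The left inequality follows from Lemma 1. For individual budgets, the right inequality follows from Theorem 1, (5), and $\mu X_{ij}\le\chi^2D_{ij}$.

For a shared budget, $W=C\max_{i,j}\Gamma_{ij}$. Put $\mu_0=((1+m_-^2)(1+m_+^2))^{1/4}$ and $t_k=|z_k|/(\mu_0x_k)\in[\chi^{-1},\chi]$. Then
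$$\begin{aligned}\sqrt{X_{ii}S_j}&\le\tfrac12\big(\mu_0X_{ii}+S_j/\mu_0\big)=\tfrac12\sum_{k\in\mathcal P_i}\frac{|z_k|}{t_k}+\tfrac12\sum_{k\in\mathcal P_j}|z_k|t_k\\&\le\tfrac12(\chi+\chi^{-1})D_{ij}+\chi(D-D_{ij}).\end{aligned}$$
By (7), $\Gamma_{ij}\le\Lambda D$. $\square$

*Example.* For a shared budget and uniform lines, the factor in Corollary 1 is one, so (19) is exact. The factor is below $1.027$ for ratios in $[1,2]$, and below $1.16$ for ratios in $[1/2,3]$.

For individual budgets, the guarantee involves $c_+$, which we have not evaluated numerically.

## V. Extremal Networks

All networks in this section are lines $0,1,\dots,n$.

### A. Uniform lines

Let $m_k=m$ for all $k$. The corner cofactor of the tridiagonal matrix $M$ does not depend on $\lambda$. Hence
$$\Gamma_{1n}=\mu X_{1n}\|g\|,\qquad g=\prod_{p=1}^n(1+\tau_p\lambda)^{-1},$$
where the $\tau_p$ are the eigenvalues of $XK$.

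We use van der Corput's lemma [10, Ch. VIII]: if a smooth real function $\phi$ satisfies $|\phi''|\ge A>0$ on an interval, then the integral of $e^{\iota\phi}$ over that interval has modulus at most $8A^{-1/2}$.

**Lemma 9.**

1. Let $n=2$, $K=I$, $x_1=1-w$, and $x_2=w\in(0,1/2]$. Then $\ell_{12}=w$ and $\|g\|\ge2+w/30$.
2. Let $x_k=4^k$ and $K_k=4^{-k}$. Then $\|g\|-2\gtrsim n^{1/4}$ for all $n\ge n_0$, where $n_0$ is an absolute constant.

*Proof.* In the first case, $\tau_1+\tau_2=2-w$ and $\tau_1\tau_2=w(1-w)$, with $\tau_1>\tau_2$. Thus $\tau_2/\tau_1\ge w/8$. The step response of $g$ is
$$\frac{\tau_1e^{-\tau_1t}-\tau_2e^{-\tau_2t}}{\tau_1-\tau_2}.$$
At $t_*=2\ln(\tau_1/\tau_2)/(\tau_1-\tau_2)$, it equals $-(\tau_2/\tau_1)e^{-\tau_2t_*}$, and $\tau_2t_*\le2$. The response starts at $1$ and tends to $0$. Hence $\|g\|\ge2+w/(4e^2)\ge2+w/30$.

In the second case, substitute $\psi_k=2^{-k}\phi_k$ to obtain
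$$\frac{\phi^\top X^{-1}\phi}{\phi^\top K\phi}=\frac{\sum_k(\psi_k-\psi_{k-1}/2)^2}{\sum_k\psi_k^2}\in\Big[\frac14,\frac94\Big].$$
Thus $\tau_p\in[4/9,4]$. Put $\alpha=n^{-1/2}\sum_p\tau_p\ge4\sqrt n/9$ and $\beta=(2n)^{-1}\sum_p\tau_p^2\le8$. Expanding the logarithm gives, uniformly for $\xi\in[1,2]$,
$$g\Big(\frac1{\iota\sqrt n\,\xi}\Big)=\exp\Big(\frac{\iota\alpha}\xi-\frac\beta{\xi^2}+O(n^{-1/2})\Big).$$

Consider the chirp
$$T(t)=\int_1^2e^{-\iota(\alpha/\xi+\sqrt n\,\xi t)}d\xi.$$
The second derivative of its phase has modulus at least $\alpha/4$, so $\sup_t|T(t)|\le24n^{-1/4}$. Integrating $T$ against the impulse-response measure of $g$ gives
$$24n^{-1/4}\|g\|\ge\Big|\int_1^2e^{-\iota\alpha/\xi}g\Big(\frac1{\iota\sqrt n\,\xi}\Big)d\xi\Big|\ge e^{-8}-O(n^{-1/2}).$$
The claim follows for large $n$. $\square$

### B. Non-uniform lines

Controllers with widely separated gains clamp their nodes one after another. For a set $\mathcal A$ of nodes, delete the rows and columns of $X^{-1}$ in $\mathcal A$, invert, and pad with zeros. Call the result $G^{\mathcal A}$. Let $H^{\mathcal A}$ be the last expression in (6) with $G^{\mathcal A}$ in place of $G$.

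**Lemma 10.** For any chain $\emptyset=\mathcal A_0\subset\dots\subset\mathcal A_T=\{1,\dots,n\}$,
$$\sup_K\Gamma_{ij}\ge|Z_{ij}|+\sum_{p=1}^T|H^{\mathcal A_p}-H^{\mathcal A_{p-1}}| .$$

*Proof.* For $\lambda>0$, we have $H_{ij}(\lambda)=\int_0^\infty e^{-t}\gamma_{ij}(\lambda t)\,dt$. The variation of $H_{ij}$ on $(0,\infty)$ is therefore at most the length of $\gamma_{ij}$.

Take $K_k=\Omega^{1-2p}$ for $k\in\mathcal A_p\setminus\mathcal A_{p-1}$, and put $\lambda_p=\Omega^{2p}$. As $\Omega\to\infty$, the product $\lambda_pK_k$ tends to infinity on $\mathcal A_p$ and to zero elsewhere. Block inversion gives $G(\lambda_p)\to G^{\mathcal A_p}$, which proves the claim. $\square$

**Lemma 11.** Let $0<\delta\le m$.

1. If $x_k=4^k$ and $m_k=m+(-1)^k\delta$, then $\sup_K\Gamma_{1n}\ge2|Z_{1n}|+(n-1)\delta X_{1n}$.
2. Let $n=3$ and $\eta=\delta/(2m)$. Take $(x_1,x_2,x_3)=(1,1,2\eta/(1-\eta))$ and $(m_1,m_2,m_3)=(m-\delta,m+\delta,m)$. Then
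$$\sup_K\Gamma_{22}\ge2|Z_{22}|+\frac{\delta^2}{(1+\eta)\mu}.$$

*Proof.* In the first case, clamp the nodes in the order $n,n-1,\dots,1$. For $\mathcal A=\{k,\dots,n\}$, we have $G^{\mathcal A}_{1l}=x_1(1-X_{ll}/X_{kk})$ for $1\le l\le k$. Hence
$$H^{\mathcal A}=z_1-x_1(\bar m_k+\iota),\qquad\bar m_k:=R_{kk}/X_{kk}.$$
The first step starts from $H^\emptyset=z_1$ and has length $x_1|\bar m_n+\iota|\ge|z_1|$. Since $x_k/X_{kk}\ge3/4$, we have $(-1)^k(\bar m_k-m)\ge\delta/2$. Each of the other $n-1$ steps therefore has length at least $\delta x_1$. Lemma 10 gives the claim.

In the second case, put $\zeta=m+\iota$ and clamp in the order $3,1,2$. The successive values of $H^{\mathcal A}$ are
$$2\zeta,\qquad2\eta\zeta,\qquad\frac{2\eta}{1+\eta}(\zeta+\delta),\qquad0 .$$
We have $|\eta\zeta-\delta|=\eta\mu$ and $|\zeta+\delta|\ge\mu+m\delta/\mu$. The total length is thus at least
$$2(1-\eta)\mu+\frac{2\eta}{1+\eta}\Big(\eta\mu+\mu+\frac{m\delta}\mu\Big)=2\mu+\frac{\delta^2}{(1+\eta)\mu}.$$
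Since $|Z_{22}|=2\mu$, Lemma 10 again gives the claim. $\square$

For the second network, the upper bound in (8) equals $\delta^2/\mu$. Letting $\delta/m\to0$ shows that the coefficient $1/2$ in (8) is optimal.

**Theorem 2.** There is an absolute constant $c_->0$ with the following property. For every $\ell\ge0$ and $0\le\delta\le m$, there are a line network with all ratios in $[m-\delta,m+\delta]$, positive gains, and nodes $i,j$ with $\ell_{ij}\le\ell$ such that
$$\Gamma_{ij}\ge2|Z_{ij}|+c_-\,\mu X_{ij}\,E(\ell,\varepsilon).$$

*Proof.* It suffices to attain each nonzero term of $E$ separately, up to an absolute factor.

For the first term, suppose that $0<\ell<n_0$. Then use Lemma 9(1) with $w=\min\{\ell,1/2\}$. If $\ell\ge n_0$, use Lemma 9(2) with $n=\lfloor\ell\rfloor+1$. This choice satisfies $\ell_{1n}\le\ell$ by (5).

For $\ell\ge1$, Lemma 11(1) with $n=\lfloor\ell\rfloor+1$ attains the term $\varepsilon\ell$. For $\ell<1$, this term is dominated by the first.

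Finally, Lemma 11(2) attains the term $\varepsilon^2$ with $\ell_{22}=0$, because $\eta\le1/2$ and $X_{22}=2$. $\square$

For the networks with $x_k=4^k$, both quantities on the right of (5) are of order $n$. The growth exponents $1/4$ and $1$ therefore remain optimal when distance is measured by hop count or by the logarithmic reactance ratio.

## VI. Conclusion

We have extended the worst-case formula of [1] to non-uniform lines, coordinated attacks, and arbitrary monitored nodes in the linearized radial model with integral control. Over all networks and positive gains with a given distance bound and ratio interval, the largest normalized excess over $2|Z_{ij}|$ has order $\min\{\ell,\ell^{1/4}\}+\varepsilon\ell+\varepsilon^2$. The resulting planning constraints are linear and need no additional binary variables.

The sharpness holds over this class of networks, and a particular feeder can have a much smaller excess. Finding a practical value of $c_+$ remains open, as do extensions to nonlinear power flow and inverter saturation.
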